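# Dimension and volume of the solution sets of a parametric vector variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the size of the solution sets of a parametric vector variational inequality without strong monotonicity. The basic result concerns an inclusion $\Phi(x)\in\Sigma$, with $\Phi$ of class $C^k$ and $\Sigma$ closed and semialgebraic. Under an error bound of order $1/k$, each compact part of the solution set lies in finitely many Lipschitz graphs whose dimension is the topological dimension of that set. For families with a common error bound and equicontinuous $k$th derivatives, the number of graphs is uniformly bounded, and the dimension and all Hausdorff measures are lower semicontinuous in the data. With $C^{k-1,1}$ in place of $C^k$, every closed set can occur. We apply this to problems with $m$ criteria, a semialgebraic ordering cone, smooth convex constraints with a Slater point, and smooth operators that are uniformly monotone of finite order. On compact parameter sets, the $(m-1)$-dimensional volume of their solution sets is bounded and lower semicontinuous.

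**Keywords** Parametric vector variational inequality · Hölder error bound · Lipschitz graph · Hausdorff measure · Lower semicontinuity

## 1 Introduction

Vector variational inequalities (VVIs) go back to Giannessi [7] and include the first-order conditions of multicriteria optimization. A VVI normally has a continuum of solutions. A stability theory should therefore say how large this continuum is, and whether its size can collapse or explode under perturbation.

Let $M,\Lambda$ be metric spaces, $f_i:M\times R^n\to R^n$ $(i=1,\dots,m)$ continuous maps, and $K(\lambda)\subset R^n$ closed convex sets. Let $C\ne R^m$ be a closed convex cone with nonempty interior. For $p=(\mu,\lambda)$, denote by $S(p)$ the set of $x\in K(\lambda)$ such that

$$\big(\langle f_1(\mu,x),y-x\rangle,\dots,\langle f_m(\mu,x),y-x\rangle\big)\notin-\mathrm{Int}\,C\quad\text{for all } y\in K(\lambda).\tag{1}$$

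For strongly monotone Lipschitz operators, Lee et al. [12] obtained Hölder stability of $S$. In that case $S(p)$ is a Lipschitz image of a set of weights of dimension at most $m-1$. Wong [18] dropped strong monotonicity and proved lower semicontinuity under strict monotonicity or a degree condition. Strict monotonicity does not control size: with two criteria and $C^\infty$ data, $S(p)$ can have infinite length (Example 3.3). For polynomial data one can use semialgebraic geometry [8,11,19]. For general smooth data, stability analysis provides Hölder estimates [6], which do not by themselves give the correct dimension.

We show that a Hölder error bound, together with matching smoothness of the data, forces the solution set to lie locally in finitely many Lipschitz graphs of its own topological dimension. If these hypotheses are uniform in the parameter, its volume is locally bounded and lower semicontinuous. Neither uniqueness, monotonicity nor a rank condition is needed. Unlike the monotonicity hypothesis of [18], our error bound concerns the perturbed problems as well as the unperturbed one. The constants are not explicit.

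The closest results known to us concern equations. Thom [17] proved that the zero set of a $C^\infty$ map with a Łojasiewicz inequality has a dense set of manifold points. Bär [3] bounded the codimension-one measure of the zero set of a smooth function that vanishes to finite order. Rebjock and Boumal [14] showed that the minimizers of a $C^2$ function with quadratic growth form a manifold. The Sobolev estimates of Parusiński and Rainer [13] give finite length for the roots of a smooth curve of monic polynomials. Theorem 2.2 gives finite measure and its stability in every codimension and for every order of degeneracy, and it allows inequalities and complementarity conditions.

Three ideas in the proof are borrowed. Counting exceptional scales comes from quantitative stratification [5], the use of blow-ups with moving centres from local set approximation [2], and the coding of points by cubes from Jones [9].

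Section 2 treats general inclusions. Section 3 returns to problem (1).

## 2 An error-bound approach

We write $\dim$ for topological dimension, $\mathcal H^t$ for Hausdorff measure and $|\cdot|$ for Lebesgue measure. Balls $B(z,r)$ are open, and $B_r=B(0,r)$. A *Lipschitz graph of dimension $d$ and constant $c$* is a set $\{x+\varphi(x):x\in\Pi\}$, where $\Pi$ is a $d$-dimensional linear subspace and $\varphi:\Pi\to\Pi^\perp$ is $c$-Lipschitz.

Let $\mathbb F$ consist of the closed subsets of $R^n$ containing $0$. Let $\rho(F,G)$ be the Hausdorff distance between $F\cup\{\infty\}$ and $G\cup\{\infty\}$ in the chordal metric of the sphere $R^n\cup\{\infty\}$. The space $(\mathbb F,\rho)$ is compact, and its convergence is that of Painlevé and Kuratowski [15, Chap. 4]. Two sets are close when, inside a large ball, each lies near the other. The set $(F-y)/s$ depends continuously on $F$, $y\in F$ and $s>0$. By compactness, for linear subspaces $\Pi_j$ and bounded $y_j\in F_j$,

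$$\rho(F_j,\Pi_j)\to0\ \Longrightarrow\ \rho(F_j-y_j,\Pi_j)\to0.\tag{2}$$

A *semialgebraic family* is the collection of fibres of a semialgebraic set over a semialgebraic parameter set. A point of $T$ is *regular* if $T$ is a $C^1$ submanifold near it. Besides the Tarski–Seidenberg principle we use the following facts. See [10] for (c), [19, Chap. 5] for (d), and [4] for the others.

**Theorem 2.1**

(a) *In a semialgebraic family of subsets of $R$, the number of components is bounded. In a semialgebraic family of functions on $(0,\infty)$, the number of intervals of monotonicity is bounded.*

(b) *A bounded semialgebraic function $\psi$ on $[1,\infty)$ that tends to $0$ satisfies $\psi(t)\le ct^{-\gamma}$ for some $c,\gamma>0$.*

(c) *The closure in $\mathbb F$ of a semialgebraic family is a semialgebraic family.*

(d) *In a semialgebraic family of subsets of dimension less than $d$ of a ball in $R^d$, the $\epsilon$-neighborhoods have measure $O(\epsilon)$ as $\epsilon\to0$, uniformly.*

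(e) *A nonempty semialgebraic set $T$ has regular points of dimension $\dim T$. If $\pi:R^n\to R^d$ is linear, almost every point of $\pi(T)$ is the image of a regular point whose tangent space is mapped onto $R^d$.*

The last statement follows from the semialgebraic Sard theorem, since regular points are dense and taking the closure of a semialgebraic set adds a null set.

If $F_j\to F$, with $F_j$ in one semialgebraic family, then for every open ball $O$ and linear $\pi:R^n\to R^d$,

$$|\pi(F\cap O)\setminus\pi(F_j\cap O)|\to0.\tag{3}$$

Indeed, the distance to $\pi(F_j\cap O)$ tends to zero uniformly on $\pi(F\cap O)$. The set in Eq. (3) therefore lies in a shrinking neighborhood of the boundary of $\pi(F_j\cap O)$, and (d) applies.

Our main result is the following.

**Theorem 2.2** *Let $k\ge1$ be an integer, $\Sigma\subset R^q$ a nonempty closed semialgebraic set, and $\Omega\subset R^n$ a bounded open set. For $p$ in an index set $P$, let $Z_p\subset R^n$ be closed and $\Phi_p:\Omega\to R^q$ of class $C^k$. Assume that*

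(i) *the derivatives $D^k\Phi_p$ have a common modulus of continuity on $\Omega$;*

(ii) *$\Phi_p(Z_p\cap\Omega)\subset\Sigma$, and there is $L>0$ such that*
$$\min\{1,\mathrm{dist}(x,Z_p)\}^k\le L\,\mathrm{dist}(\Phi_p(x),\Sigma)\quad\text{for all }x\in\Omega,\ p\in P.$$

*Put $d_p=\dim(Z_p\cap\Omega)$. Then:*

(a) *For each compact $Q\subset\Omega$ there is $N_0$, independent of $p$, such that $Z_p\cap Q$ is covered by at most $N_0$ Lipschitz graphs of dimension $d_p$ and constant $N_0$.*

(b) *If $Z_p\cap\Omega$ is nonempty, it coincides near one of its points with a Lipschitz graph of dimension $d_p$.*

(c) *For every $z\in Z_p\cap\Omega$, the sets $(Z_p-z)/r$ converge as $r\downarrow0$ to a semialgebraic cone of dimension at most $d_p$.*

(d) *If $p_j,p\in P$ and $\Phi_{p_j}\to\Phi_p$ pointwise, then $d_p\le\liminf d_{p_j}$ and*
$$\mathcal H^t(Z_p\cap\Omega)\le\liminf_{j\to\infty}\mathcal H^t(Z_{p_j}\cap\Omega)\quad\text{for every real }t\ge0.$$

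The hypotheses pass to open subsets of $\Omega$, and hence so do the conclusions. In particular, topological and Hausdorff dimension agree on each relatively open part of $Z_p\cap\Omega$.

*Proof* We may assume that some $Z_p$ meets $\Omega$. Put
$$\delta(z)=\min\{1,\mathrm{dist}(z,R^n\setminus\Omega)\},\qquad Z_p(z,r)=(Z_p-z)/r.$$
Centres $z$ are always taken in $Z_p\cap\Omega$. A *zoom* is a sequence $(p_j,z_j,r_j)$ with $r_j/\delta(z_j)\to0$. Let $\mathcal T$ be the set of limits of $Z_{p_j}(z_j,r_j)$ along zooms, and $\mathcal T_0$ the set of cones in $\mathcal T$. Both are compact. We need four lemmas.

**Lemma 2.3** *The set $\mathcal T$ lies in a compact semialgebraic family $\mathcal A\subset\mathbb F$. Moreover, there is an integer $N$ such that for every $\eta>0$ there are $r_0>0$ and $\tau>1$ with the following property. For every $(p,z)$ there is a union $E$ of $N$ intervals $[c_i/\tau,\tau c_i]$ such that, on each component of $(0,r_0\delta(z)]\setminus E$, the sets $Z_p(z,r)$ stay within $\eta$ of one member of $\mathcal T_0$.*

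It is essential that $N$ does not depend on $\eta$.

*Proof* For a polynomial map $G$ of degree at most $k$ and $\epsilon>0$, put
$$A(G,\epsilon)=\{0\}\cup\{h:\mathrm{dist}(G(h),\Sigma)\le\epsilon\|h\|^k\}.$$
Let $\mathcal A$ be the closure of this family. It is compact, semialgebraic and invariant under dilations.

Let $G$ be the Taylor polynomial of degree $k$ of $\Phi_p(z+\cdot)$, and let $2L\epsilon<1$. By (i), the remainder is at most $\epsilon\|h\|^k$ for $\|h\|\le r(\epsilon)\delta(z)$, where $r(\epsilon)\in(0,1)$ is independent of $(p,z)$. For these $h$, condition (ii) gives
$$z+h\in Z_p\ \Longrightarrow\ h\in A(G,\epsilon)\ \Longrightarrow\ \mathrm{dist}(z+h,Z_p)\le(2L\epsilon)^{1/k}\|h\|.$$
Thus for every $\eta'>0$ there is $r_0>0$ such that each $(p,z)$ admits a single $A\in\mathcal A$ with

$$\rho(Z_p(z,r),A/r)\le\eta'\quad\text{for all }0<r\le2r_0\delta(z).\tag{4}$$

In particular $\mathcal T\subset\mathcal A$.

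Consider the semialgebraic functions
$$\phi_A(r)=\max_{1\le s\le2}\rho\big(A/r,A/(sr)\big),\qquad\psi(t)=\sup_{A\in\mathcal A}\ \min_{1\le r\le t}\phi_A(r).$$
Cover $\mathcal A$ by finitely many balls of radius $\epsilon$ centred in $\mathcal A$. By Theorem 2.1(a), $(0,\infty)$ is covered by $n(\epsilon)$ intervals on each of which $A/r$ stays in one ball, with $n(\epsilon)$ independent of $A$. If $t>2^{n(\epsilon)}$, one of these intervals contains some $[r,2r]\subset[1,t]$, so $\psi(t)\le2\epsilon$. Hence $\psi$ tends to $0$, and $\psi(t)\le ct^{-\gamma}$.

Choose $c_1,\dots,c_N>0$, with $N$ independent of $A$, such that $\phi_A$ is monotone on the complementary intervals. Put $t(r)=\min_i\max\{r/c_i,c_i/r\}$. If $1<t<t(r)$, then $\phi_A(r)$ is the minimum of $\phi_A$ on $[r/t,r]$ or on $[r,tr]$. Dilation invariance gives $\phi_A(r)\le c\,t(r)^{-\gamma}$.

Let $E=\{r:t(r)\le\tau\}$. Summing the last estimate over dyadic multiples of $r$, we obtain $\rho(A/r,A/r')\le c'\tau^{-\gamma}$ for $r,r'$ in one component of $(0,\infty)\setminus E$. By Eq. (4), the oscillation of $Z_p(z,\cdot)$ on a component of $(0,r_0\delta(z)]\setminus E$ is at most $2\eta'+c'\tau^{-\gamma}$. On such a component we also have
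$$\max_{1\le s\le2}\rho(Z_p(z,r),Z_p(z,sr))\le2\eta'+c\tau^{-\gamma}.$$
If the left side tends to zero along a zoom, every limit is a cone. By compactness, $Z_p(z,r)$ is therefore within $\eta/2$ of $\mathcal T_0$ when $\eta'$, $1/\tau$ and $r_0$ are small. Making the oscillation at most $\eta/2$ proves the lemma. □

**Lemma 2.4** *If all members of $\mathcal T$ have dimension at most $d\le n$, then assertion (a) holds with graphs of dimension $d$.*

*Proof* We may assume $d<n$. For a subspace $V$ of dimension $n-d$, consider the compact set
$$\Gamma(V,\theta)=\{h:\tfrac12\le\|h\|\le3,\ \mathrm{dist}(h,V)\le3\theta\}.$$
A generic $V$ meets a semialgebraic cone of dimension at most $d$ only at $0$. So any $N+1$ members of $\mathcal T_0$ all miss some $\Gamma(V,\theta)$. Missing a compact set is an open condition in $\mathbb F$. Compactness of $\mathcal T_0^{N+1}$ therefore gives a finite set $\mathcal V$ and numbers $\theta\in(0,\frac12)$, $\eta>0$ with this property: for any $N+1$ members of $\mathcal T_0$ there is $V\in\mathcal V$ such that all sets within $\eta$ of one of them miss $\Gamma(V,\theta)$.

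Apply Lemma 2.3 with this $\eta$, and recall that $\min_Q\delta>0$. We obtain $N_1$, independent of $p$, and for each $z\in Z_p\cap Q$ a subspace $V(z)\in\mathcal V$, such that

$$Z_p(z,2^{-i})\cap\Gamma(V(z),\theta)\ne\emptyset\ \text{ for at most }N_1\text{ integers }i\text{ with }2^{-i}\le\mathrm{diam}\,\Omega.\tag{5}$$

Fix $p$ and $V$, and put $Y=\{z\in Z_p\cap Q:V(z)=V\}$. Say that $z,z'\in Y$ are *linked at level $i$* if
$$2^{-i}\le\|z-z'\|<2^{1-i},\qquad\mathrm{dist}(z-z',V)\le\theta\|z-z'\|.$$
By Kirszbraun's theorem, a set without linked pairs lies in a Lipschitz graph over $V^\perp$ with constant $1/\theta$. We shall divide $Y$ into boundedly many such sets.

For $u\in\{0,\frac13,\frac23\}^n$, the cubes $2^{-i}([0,1)^n+a+(-1)^iu)$, with level $i\in\mathbb Z$ and $a\in\mathbb Z^n$, form a nested grid. Two points at distance less than $2^{-i}/3$ share a cube of level $i$ in one of these grids.

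Fix an integer $b$ with $\sqrt n\,2^{-b}\le\theta$. *Mark* a cube of level $i+b$ if it contains a point $z$ linked at level $i$ to some $z'$. For every $y\in Y$ in that cube, $2^i(z'-y)\in\Gamma(V,\theta)$. By Eq. (5), each $y\in Y$ thus lies in at most $N_1$ marked cubes of each grid.

Label a cube by $(i,a)$ modulo $2^{b+2}$. The *code* of $y$ lists, for each grid, the labels of the marked cubes containing $y$, from largest to smallest. The number of codes is bounded independently of $p$.

Suppose that $z,z'$ are linked at level $i$ and have the same code. In some grid they share all cubes of level at most $i-3$. Their cubes of level $i+b$ in this grid are marked and distinct. At the first position where their lists of marked cubes differ, both cubes therefore have levels in $(i-3,i+b]$. Equality of the labels forces equality of these levels. The coordinates of the two vectors $a$ then differ by at most $2^{b+1}+1$, so they agree too. The cubes coincide, a contradiction. Hence the codes give the required partition. □

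**Lemma 2.5** *Let $D$ be the largest dimension of a member of $\mathcal T$. Then some $Z_p\cap\Omega$ coincides near one of its points with a Lipschitz graph of dimension $D$.*

*Proof* In this proof $\Pi$ denotes a $D$-dimensional subspace. Choose $\eta_0>0$ such that $\rho(F,\Pi)\le\eta_0$ implies:

(α) inside the closed unit ball, each of $F$ and $\Pi$ lies within $\frac14$ of the other;

(β) if $F\in\mathcal A$, then $\dim(F\cap B_{1/4})\ge D$.

For (β), use Eq. (3) and compactness of the Grassmannian. By Eq. (2), choose $\eta_1\in(0,\eta_0)$ and $\eta_2>0$ such that, for $y\in F$ with $\|y\|\le1$,

$$\rho(F,\Pi)\le\eta_1\Rightarrow\rho(F-y,\Pi)<\eta_0,\qquad\rho(F,\Pi)\le\eta_2\Rightarrow\rho(F-y,\Pi)<\eta_1/2.\tag{6}$$

Call $(p,z,r)$ *flat* if $\rho(Z_p(z,r),\Pi)\le\eta_2$ for some $\Pi$. Suppose that a zoom has limit $T$ and that $y$ is a $D$-dimensional regular point of $T$. Fix $s\le\frac14$ such that $(T-y)/s$ is at distance less than $\eta_2$ from the tangent space. If $z_j'\in Z_{p_j}$ and $(z_j'-z_j)/r_j\to y$, then $(p_j,z_j',sr_j)$ is flat for large $j$.

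Consequently there are flat triples with $r/\delta(z)$ arbitrarily small. There is also $r_*\in(0,1)$ such that:

(γ) if $r\le r_*\delta(z)$ and $\rho(Z_p(z,r),\Pi)\le\eta_0$ for some $\Pi$, then some flat $(p,z',r')$ satisfies $\|z'-z\|\le r/2$ and $r'\le r/4$.

Otherwise a zoom of counterexamples would have a limit with a $D$-dimensional regular point in $B_{1/4}$, by (β) and the maximality of $D$. This is impossible by the preceding paragraph.

Start from a flat $(p,z_1,r_1)$ with $r_1\le r_*\delta(z_1)/2$, and write $Z=Z_p$. Then (γ) applies to all centres in $\bar B(z_1,r_1)$ and radii at most $r_1$. Given a flat $(p,z_i,r_i)$ with subspace $\Pi_i$, stop if

$$\rho(Z(z,s),\Pi_i)\le\eta_0\quad\text{for all }z\in Z\cap\bar B(z_i,r_i/4),\ 0<s\le r_i.\tag{7}$$

Otherwise Eq. (6) and the intermediate value theorem give $z_i'\in Z\cap\bar B(z_i,r_i/4)$ and $s_i<r_i$ with $\rho(Z(z_i',s_i),\Pi_i)=\eta_0$. By (γ) there is a flat $(p,z_{i+1},r_{i+1})$ with $r_{i+1}\le s_i/4$ and
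$$\bar B(z_{i+1},r_{i+1})\subset\bar B(z_i',3s_i/4)\subset\bar B(z_i,r_i).$$

If the process never stops, these balls shrink to a point $z_\infty\in Z\cap\Omega$. By Eq. (6),
$$\rho(Z(z_\infty,r_i),\Pi_i)<\eta_1/2,\qquad\rho(Z(z_\infty,s_i),\Pi_i)>\eta_1.$$
But Lemma 2.3 shows that $Z(z_\infty,r)$ is Cauchy as $r\downarrow0$. So Eq. (7) holds for some $i$.

Put $Y=Z\cap\bar B(z_i,r_i/4)$, and let $\pi$ be the orthogonal projection onto $\Pi_i$. By (α), $\mathrm{dist}(z-z',\Pi_i)\le\|z-z'\|/4$ for $z,z'\in Y$. Thus $Y$ lies in a Lipschitz graph over $\Pi_i$.

Take $y\in\Pi_i$ with $\|y-\pi z_i\|\le r_i/10$. Starting at $x_0=z_i$, use (α) to choose $x_{l+1}\in Z$ within $\|y-\pi x_l\|/4$ of $x_l+y-\pi x_l$. The errors $\|y-\pi x_l\|$ decrease by a factor of at least four, and the total displacement is at most $r_i/6$. The sequence therefore stays in $Y$ and converges to a point over $y$. Hence $Y$ fills the graph near $z_i$. □

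The last lemma extends Eq. (3) to zooms.

**Lemma 2.6** *Suppose $F_j=Z_{p_j}(z_j,r_j)\to T$ along a zoom. For every linear $\pi:R^n\to R^d$, $d\ge1$, we have $|\pi(T\cap B_1)\setminus\pi(F_j\cap B_1)|\to0$.*

*Proof* Suppose not. We pass to subsequences freely. Put $H_j=R^d\setminus\pi(F_j\cap B_1)$ and $F_j(x,s)=(F_j-x)/s$. Call a sequence $(x_j,s_j)$ *defective* if $x_j\in F_j$ converges in $B_1$, $s_j\to0$, and
$$F_j(x_j,s_j)\to\Pi,\qquad\pi(\Pi)=R^d,\qquad|H_j\cap B(\pi x_j,s_j)|\ge hs_j^d\tag{8}$$
for some subspace $\Pi$ and some $h>0$.

*Step 1.* Suppose $F_j(x_j,t_j)\to T'\in\mathcal A$ and, for some open ball $O$,

$$\limsup_j\big|\pi(T'\cap O)\cap t_j^{-1}(H_j-\pi x_j)\big|>0.\tag{9}$$

We may assume that the indicators of $t_j^{-1}(H_j-\pi x_j)$ converge weakly* in $L^\infty$ to a function $\chi$ with positive integral over $\pi(T'\cap O)$. By Theorem 2.1(e), there is a regular point $u\in T'\cap O$, with tangent space $\Pi$, such that $\pi(\Pi)=R^d$ and $\pi u$ is a Lebesgue point of $\chi$ with positive value.

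Take $\tilde x_j\in F_j$ with $(\tilde x_j-x_j)/t_j\to u$. For fixed $\sigma>0$,
$$F_j(\tilde x_j,\sigma t_j)\to\frac{T'-u}{\sigma},\qquad\frac{|H_j\cap B(\pi\tilde x_j,\sigma t_j)|}{(\sigma t_j)^d}\to\sigma^{-d}\int_{B(\pi u,\sigma)}\chi.$$
If $\sigma_j\to0$ slowly enough, then $(\tilde x_j,\sigma_jt_j)$ satisfies Eq. (8). Taking $x_j=0$, $t_j=1$ and $O=B_1$ produces a first defective sequence.

*Step 2.* Let $(x_j,s_j)$ be defective. Choose $\kappa\ge1$ such that $\pi(\Pi\cap\bar B_\kappa)$ contains the closed unit ball of $R^d$. Using Eq. (3), choose $\eta>0$ such that $\rho(F,\Pi)\le\eta$ implies:

- each point of that unit ball is within $\frac12$ of $\pi(F\cap\bar B_{2\kappa})$;
- if $F\in\mathcal A$, then $|B_5\setminus\pi(F\cap B_{6\kappa})|\le3^{-d}h/2$.

For large $j$ we have $\bar B(x_j,4\kappa s_j)\subset B_1$. By Eq. (2), also $\rho(F_j(x,s_j),\Pi)<\eta$ for all $x\in F_j\cap\bar B(x_j,4\kappa s_j)$.

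Let $y\in H_j\cap B(\pi x_j,s_j)$ and $x^0=x_j$. As long as $\rho(F_j(x^l,2^{-l}s_j),\Pi)\le\eta$, we can choose $x^{l+1}\in F_j$ with
$$\|x^{l+1}-x^l\|\le2\kappa2^{-l}s_j,\qquad\|y-\pi x^{l+1}\|\le2^{-l-1}s_j.$$
The iteration must stop, since $y\notin\pi(F_j\cap B_1)$. At its last point $x$, the intermediate value theorem gives $t<s_j$ with $\rho(F_j(x,t),\Pi)=\eta$ and $y\in B(\pi x,t)$.

The balls $B(\pi x,t)$ so obtained cover $H_j\cap B(\pi x_j,s_j)$ and lie in $B(\pi x_j,3s_j)$. By Vitali's lemma, the fivefold enlargements of a disjoint subfamily still cover this set. For this subfamily $\sum t^d\le(3s_j)^d$, so one of its balls satisfies
$$|H_j\cap B(\pi x_j',5t_j)|\ge3^{-d}ht_j^d.$$

We may assume $F_j(x_j',t_j)\to T'\in\mathcal T$. Then $\rho(T',\Pi)=\eta$, and Eq. (9) holds at the centres $x_j'$ with $O=B_{6\kappa}$. Step 1 gives a new defective sequence $(\tilde x_j,\tilde s_j)$ with $\tilde s_j/t_j\to0$ and $(\tilde x_j-x_j')/t_j\to u\in T'$. Note that $T'-u\ne\Pi$, because $0\in T'$ and $T'\ne\Pi$.

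*Step 3.* Perform Step 2 $N+1$ times, and let $x_j^*$ be the final centres. We obtain scales $t_j^i<s_j^i$ with $s_j^{i+1}/t_j^i\to0$. After round $i$ the centres move only by $o(t_j^i)$. Hence, using Eq. (2),
$$F_j(x_j^*,s_j^i)\to\Pi_i,\qquad F_j(x_j^*,t_j^i)\to T_i'-u_i\ne\Pi_i\qquad(i=1,\dots,N+1).$$
Apply Lemma 2.3 at $z_j+r_jx_j^*$, with tolerance less than $\frac13\min_i\rho(T_i'-u_i,\Pi_i)$. For large $j$, each of the $N+1$ intervals $[r_jt_j^i,r_js_j^i]$ must meet $E$. The gaps between them have endpoint ratios tending to infinity, whereas $E$ consists of $N$ intervals with endpoint ratio $\tau^2$. This is a contradiction. □

We now finish the proof of the theorem. For each $d\in\{0,\dots,n\}$, apply the lemmas to the subfamily $\{p:d_p=d\}$, if it is nonempty. Lemma 2.5 gives $D\le d$. Then Lemma 2.4 gives (a), and Lemma 2.3 gives (c). For the family consisting of a single $p$, Lemma 2.4 writes $Z_p\cap\Omega$ as a countable union of compact sets of dimension at most $D$. Hence $d_p=D$, and Lemma 2.5 gives (b).

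For (d), write $Z=Z_p\cap\Omega$ and $d=d_p$. By (ii), $\mathrm{dist}(\cdot,Z_{p_j})\to0$ on $Z$, uniformly on compact subsets. This settles the case $d\le0$, where $Z$ is locally finite.

Let $d\ge1$, and consider first $t=d$. We may assume that the masses of $\nu_j=\mathcal H^d\llcorner(Z_{p_j}\cap\Omega)$ converge to their lower limit, that this limit is finite, and that $\nu_j\to\nu$ weakly* in $\Omega$. By (a), $Z$ is rectifiable with locally finite measure. At $\mathcal H^d$-almost every $z\in Z$ it therefore has density one and an approximate tangent plane $\Pi$ [1, Chap. 2], and $\Pi\subset\lim_{r\downarrow0}Z_p(z,r)$. With $\omega_d$ the volume of the unit ball of $R^d$, we claim that

$$\liminf_{r\downarrow0}\frac{\nu(\bar B(z,r))}{\omega_dr^d}\ge1.\tag{10}$$

Otherwise there are $c<1$, $r_i\to0$ and indices $j_i$ such that $\nu_{j_i}(\bar B(z,r_i))<c\,\omega_dr_i^d$ and $Z\cap\bar B(z,r_i)$ lies within $r_i/i$ of $Z_{p_{j_i}}$. Choose $z_i\in Z_{p_{j_i}}$ within $r_i/i$ of $z$. Along a subsequence, $F_i=Z_{p_{j_i}}(z_i,(1-1/i)r_i)$ converges to a set containing $\Pi\cap B_1$. Lemma 2.6, applied to the orthogonal projection onto $\Pi$, gives $\liminf\mathcal H^d(F_i\cap B_1)\ge\omega_d$. This contradicts $c<1$.

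By Eq. (10) and differentiation of measures, $\mathcal H^d(Z)\le\nu(\Omega)\le\liminf\nu_j(\Omega)$, which is the assertion for $t=d$.

Since $\mathcal H^d(Z)>0$ by (b), we have $\mathcal H^d(Z_{p_j}\cap\Omega)>0$ for all large $j$. For these $j$, assertion (a) gives $d_{p_j}\ge d$, and $\mathcal H^t(Z_{p_j}\cap\Omega)=\infty$ for $t<d$. For $t>d$ we have $\mathcal H^t(Z)=0$. This proves (d) and the theorem. □

**Example 2.7** The smoothness assumption is sharp. Let $F\subset R^n$ be any nonempty closed set and $\varrho$ its regularized distance [16, Chap. VI]. Then $\varrho$ is comparable to $\mathrm{dist}(\cdot,F)$, and $\|D^j\varrho\|\le c_j\,\mathrm{dist}(\cdot,F)^{1-j}$ off $F$. So $\Phi=\varrho^k$ is locally of class $C^{k-1,1}$ and satisfies (ii) with $Z=F$ and $\Sigma=\{0\}$.

The sets in Theorem 2.2 need not be homeomorphic to semialgebraic sets. For any smooth $\varphi$, the equation $x_2(x_2-\varphi(x_1))=0$ satisfies (ii) with $k=2$. If $\varphi$ vanishes exactly on a Cantor set of positive length, the solution set has infinitely many loops, and its non-manifold points have positive length.

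## 3 A calmness and monotonicity approach

We return to problem (1). Fix an integer $k\ge1$ and a compact set $P\subset M\times\Lambda$. Throughout this section we assume:

(A1) The cone $C$ is semialgebraic.

(A2) $K(\lambda)=\{x:g(\lambda,x)\le0\}$ with $g=(g_1,\dots,g_l)$. For $(\mu,\lambda)\in P$, the functions $g_j(\lambda,\cdot)$ are convex and are all negative at some common point.

(A3) The $x$-derivatives of $f_i$ up to order $k$, and of $g_j$ up to order $k+1$, exist and are jointly continuous.

Fix $e\in\mathrm{Int}\,C$, and let $C^*$ be the positive dual cone. Put
$$\Delta=\{\xi\in C^*:\langle\xi,e\rangle=1\},\qquad f_\xi=\sum_i\xi_if_i.$$
The set $\Delta$ is compact and semialgebraic, of dimension at most $m-1$. Let $S(p;w,v)$ be the solution set of the problem with operators $f_i-e_iw$ and constraints $g\le v$, where $w\in R^n$ and $v\in R^l$.

By compactness there are $\sigma>0$ and a finite set that contains, for each $p\in P$, a point $\hat x$ with all $g_j(\lambda,\hat x)\le-2\sigma$. Let $\|w\|+\|v\|\le\sigma$. By scalarization [18, Lemma 2.1] and the multiplier rule, $x\in S(p;w,v)$ if and only if, for some $\xi\in\Delta$ and $y\ge0$,

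$$f_\xi(\mu,x)+\sum_jy_j\nabla_xg_j(\lambda,x)=w,\qquad g(\lambda,x)\le v,\qquad\langle y,g(\lambda,x)-v\rangle=0.\tag{11}$$

Convexity gives
$$\sigma\sum_jy_j\le\langle y,g(\lambda,x)-g(\lambda,\hat x)\rangle\le\langle w-f_\xi(\mu,x),x-\hat x\rangle.$$
So the multipliers are uniformly bounded when $x$ is bounded.

**Theorem 3.1** *Assume (A1)–(A3). Let $X_0$ be a bounded open set, and suppose there are $L_0,\delta_0>0$ such that*

$$S(p;w,v)\cap X_0\subset S(p)+L_0(\|w\|+\|v\|)^{1/k}\bar B_1\tag{12}$$

*whenever $p\in P$ and $\|w\|+\|v\|\le\delta_0$. Then:*

(a) *Assertions (a)–(c) of Theorem 2.2 hold for $Z_p=S(p)$ and $\Omega=X_0$.*

(b) *For every open $W\subset X_0$ and every $t\ge0$, the functions $\dim(S(p)\cap W)$ and $\mathcal H^t(S(p)\cap W)$ are lower semicontinuous on $P$.*

(c) *Suppose also that $M\times\Lambda=R^s$, that $P$ is semialgebraic, and that $f_i\in C^k$ and $g_j\in C^{k+1}$ in all variables. Then assertions (a)–(c) of Theorem 2.2 hold for $G=\{(p,x):p\in P,\ x\in S(p)\}$ in $O\times X_0$, where $O$ is any open ball containing $P$. In particular, the restriction of $S$ to $P$ is proto-differentiable, in the sense of [15], at every point of $G$ with $x\in X_0$.*

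*Proof* We may assume $\delta_0\le\sigma$. Let $\beta$ bound the multipliers in Eq. (11) for $x\in X_0$. Put
$$\Phi_p(x)=\big((f_i(\mu,x))_i,\ g(\lambda,x),\ (\nabla_xg_j(\lambda,x))_j\big).$$
Let $\Sigma$ consist of the triples $((a_i),b,(c_j))$ for which some $\xi\in\Delta$ and $y\in[0,\beta]^l$ satisfy
$$\sum_i\xi_ia_i+\sum_jy_jc_j=0,\qquad b\le0,\qquad\langle y,b\rangle=0.$$
This set is closed and semialgebraic. By Eq. (11), $S(p)$ is closed and $\Phi_p(S(p)\cap X_0)\subset\Sigma$. Condition (i) of Theorem 2.2 follows from (A3) and compactness.

Let $x\in X_0$ and $\epsilon=\mathrm{dist}(\Phi_p(x),\Sigma)$. Take a nearest point of $\Sigma$ and corresponding $\xi,y$. Put $v=g(\lambda,x)-b$, and define $w$ by the first relation in Eq. (11). Then all of Eq. (11) holds, and $\|w\|+\|v\|\le\kappa\epsilon$ for a uniform constant $\kappa$. If $\kappa\epsilon\le\delta_0$, Eq. (12) gives $\mathrm{dist}(x,S(p))^k\le L_0^k\kappa\epsilon$. Otherwise $1\le\kappa\epsilon/\delta_0$. Thus (ii) holds, and Theorem 2.2 yields (a) and (b).

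For (c), note that $G$ is closed by Eq. (11). Use the map $(p,x)\mapsto(p,\Phi_p(x))$ and the target $P\times\Sigma$. If the residual at $(p,x)\in O\times X_0$ is $\epsilon$, some $p'\in P$ satisfies $\|p-p'\|\le\epsilon$ and $\mathrm{dist}(\Phi_{p'}(x),\Sigma)\le\kappa'\epsilon$, with $\kappa'$ uniform. The error bound just proved for $S(p')$ gives (ii) for $G$. Finally, proto-differentiability is exactly the convergence in Theorem 2.2(c). □

Condition (12) is calmness of order $1/k$, uniformly in $p$. It holds when the operators are monotone of finite order. The case $k=2$ below is strong monotonicity.

**Theorem 3.2** *Assume (A1)–(A3) with $k\ge2$. Suppose there is $c>0$ such that*

$$\langle f_\xi(\mu,x)-f_\xi(\mu,x'),x-x'\rangle\ge c\min\{\|x-x'\|^k,\|x-x'\|^2\}\tag{13}$$

*for all $x,x'\in R^n$, $\xi\in\Delta$ and $(\mu,\lambda)\in P$. Then the sets $S(p)$ are nonempty and lie in one compact set, and Theorem 3.1 applies to every open ball $X_0$ containing that set. Moreover:*

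(a) *$\dim S(p)\le m-1$, and $S(p)$ can be covered by $O(\epsilon^{-(m-1)})$ balls of radius $\epsilon\le1$, uniformly in $p\in P$.*

(b) *The function $\mathcal H^{m-1}(S(p))$ is bounded and lower semicontinuous on $P$.*

(c) *Under the additional assumptions of Theorem 3.1(c), $\mathcal H^{s+m-1}(G)<\infty$.*

*Proof* By Eq. (13), $f_\xi(\mu,\cdot)$ is strictly monotone and coercive. Its variational inequality on $K(\lambda)$ therefore has a unique solution $x_\xi(p)$. Testing with $\hat x$ and using Eq. (13) bounds these solutions uniformly.

Let $\|w\|+\|v\|\le\sigma$, and let $x\in X_0$ satisfy Eq. (11) with $\xi,y$. Let $\bar y$ be a multiplier for $\bar x=x_\xi(p)$. Omitting the parameters, convexity and complementarity give
$$\langle f_\xi(x)-w,x-\bar x\rangle\le\langle y,g(\bar x)-g(x)\rangle\le-\langle y,v\rangle,$$
$$-\langle f_\xi(\bar x),x-\bar x\rangle\le\langle\bar y,g(x)-g(\bar x)\rangle\le\langle\bar y,v\rangle.$$
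Add these inequalities and use Eq. (13). Since $X_0$ and the multipliers are bounded, we obtain

$$\|x-x_\xi(p)\|^k\le L_1(\|w\|+\|v\|)\tag{14}$$

with a uniform $L_1$. This proves Eq. (12).

Now fix $p$, and regard $\xi\in\Delta$ as the parameter of a scalar variational inequality. By Eq. (14), Theorem 3.1(c) applies to this family. Its graph $\{(\xi,x_\xi(p))\}$ is compact and projects bijectively onto $\Delta$, so it has topological dimension at most $m-1$. Its $\mathcal H^{m-1}$-measure is therefore finite, and so is that of its projection $S(p)$. By Theorem 2.2(b), $\dim S(p)\le m-1$. Assertions (a) and (b) now follow from Theorem 3.1(a) and (b). The same argument with the parameter $(p,\xi)\in P\times\Delta$ proves (c). □

The map $\xi\mapsto x_\xi(p)$ is Hölder of order $1/(k-1)$, which alone gives the exponent $(k-1)(m-1)$ in (a). Theorem 3.2 recovers the exponent $m-1$ of the strongly monotone case. The last example shows that strict monotonicity cannot replace Eq. (13).

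**Example 3.3** Let $C=R^2_+$ and $K=[-2,2]^2$. Put $u(t)=t\sin(1/t)$ with $u(0)=0$. Let $E(t)=e^{-1/t}$ for $t>0$ and $E(t)=0$ otherwise. The function
$$\varphi(x)=E(x_1^2)(x_2-u(x_1))+x_2E(x_2^2-x_1^2)$$
is of class $C^\infty$. Put $h(x)=E(x_1^2)+E(x_2^2-x_1^2)$, which is positive except at the origin. We have $\partial_2\varphi\ge h$. Since $E$ is flat at $0$, there is $a>0$ with $(\partial_1\varphi)^2\le ah$ on $K$.

Define
$$f_1(x)=(ax_1,\varphi(x)),\qquad f_2(x)=(a(x_1-1),\varphi(x)).$$
Their Jacobians have positive definite symmetric parts on $K\setminus\{0\}$, so both maps are strictly monotone on $K$. For $t\in[0,1]$ we have $|u(t)|\le t$, and hence $(1-t)f_1+tf_2$ vanishes at $(t,u(t))$. This point is the unique solution of the corresponding scalar problem. The solution set of the VVI is thus the graph of $u$ over $[0,1]$, which has dimension one and infinite length.
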